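# Optimal Sample Complexity for the Stochastic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, how many calls to a generative model are needed to find an $\epsilon$-optimal adaptive policy for the stochastic knapsack problem with probability $1-\delta$. With $K$ items, of which at most $d$ are played, and total reward at most $\Psi(B)$, the answer is
$$\Theta\left(\frac{K\,(d+\log(1/\delta))\,\Psi(B)^2}{\epsilon^2}\right).$$
The bounds of Pike-Burke and Grünewälder (2017) are at least exponential in $d$ in the worst case, and those implied by recent regret guarantees lose logarithmic factors. Our upper bound allows continuous sizes and any dependence between the size and reward of an item. It also extends, with a matching lower bound, to problems where only single rewards and the expected total reward are controlled. There the gain over earlier bounds can be polynomial in $K$. Finally, we give an algorithm that adapts to the instance, whose cost is a sum over items rather than over policies.

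## 1 INTRODUCTION

In the stochastic knapsack problem, items are inserted one at a time into a knapsack of capacity $B$. Each reveals a random size and a random reward when inserted. A workshop filling a shift with jobs of uncertain length faces this problem, and it should choose each job in light of the time that is left. A solution is therefore an adaptive policy (Dean et al., 2008). We suppose that the distributions are unknown and that a generative model supplies samples of any requested item. The question is how many samples are needed to find a policy within $\epsilon$ of the best one.

Pike-Burke and Grünewälder (2017) gave a first answer with their algorithm `OpStoK`. Their main result, Theorem 5, bounds the number of samples by a sum over $\epsilon$-critical policies. If sizes take $s$ values, there are $N_d=\prod_{j<d}(K-j)^{s^j}$ policies of depth $d$, and a single complete one is charged on the order of $\Psi(B)^2\epsilon^{-2}\log(N_d/\delta)$ runs. Since $\log N_d\ge s^{d-1}\log(K-d+1)$, the bound remains exponential in $d$ even when policies share samples, as in their Corollary 6.

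We obtain the exact rate from two observations. The first is that an optimal policy is free to discard an item. Hence, whenever it plays one, the expected loss of future value caused by the item's size is at most the item's expected reward. Relative errors in these two quantities therefore add up to a relative error in the total value, whatever the depth. The second is that the estimates need not be accurate for all items at once. If the empirically best policy relies on a badly estimated item, running that policy samples the item and corrects the estimate.

### 1.1 Related Work

The strongest earlier bounds we know of come from general theories of learning over product distributions (Guo et al., 2021; Agarwal et al., 2024). Let $G$ be a sure bound on the total reward. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) prove regret $\widetilde O(G\sqrt{KT})$ over $T$ rounds for strongly monotone problems, and the former apply this to the knapsack problem with fixed rewards.

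The closest work is Harada et al. (2026). They obtain the same rate and a refinement in terms of the optimal value $v^*$, and they also cover rewards that are unimodal functions of the size. Like us, they use the shape of the continuation values to avoid a union bound over states. Simulating these algorithms and returning the policy of a random round gives expected error $\epsilon\le v^*$ after $\widetilde O(KdG^2/\epsilon^2)$ calls, or $\widetilde O(KdGv^*/\epsilon^2)$ with the refinement. The accompanying lower bounds count rounds and are proved for other problems.

When $d=1$ we have best arm identification, whose complexity is $\Theta(K\epsilon^{-2}\log(1/\delta))$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). Zhou et al. (2014) treat the selection of $d$ arms, which corresponds to deterministic unit sizes.

Several of our tools are borrowed. The concentration bound combines offset symmetrization (Liang et al., 2015) with reverse submartingales (Manole and Ramdas, 2023). Summing the overshoots of estimates, in place of a union bound, follows the analysis of MOSS (Audibert and Bubeck, 2009); see Jedor et al. (2021) for greedy play in bandits. Our second algorithm uses Bernstein-type bonuses (Azar et al., 2017) within a phased experimental design (Fiez et al., 2019).

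### 1.2 Our Contribution

Let $r$ bound the reward of one item, let $v\ge v^*$, and put $M=\max\{r,v\}$. Theorems 4 and 5 show that the minimax number of calls is $\Theta(K(d+\log(1/\delta))vM/\epsilon^2)$. Compared with the bounds above, this

- removes every superfluous logarithm and makes $d$ and $\log(1/\delta)$ additive;
- allows any joint law of an item's size and reward;
- replaces $G$ by $M$.

One can always take $M\le G$, and the ratio can be large. If every item has reward 1 and is equally likely to have size zero or to overflow, then $G=K$ while $M=1$.

Theorem 5 also shows that sampling all items equally often loses a factor $\log(K/d)$ at constant confidence. Theorem 7 gives an instance-dependent bound. All results concern calls to the generative model. We plan by exact dynamic programming and make no claim of polynomial running time.

## 2 PROBLEM FORMULATION

Let $I$ be a set of $K\ge2$ items. The reward and size $(R_i,C_i)$ of item $i$ have law $P_i$ on $[0,r]\times[\theta,\infty)$, where $\theta\in[0,B]$ is known and may be zero. Different items are independent. A *model* is any family $Q=(Q_i)_{i\in I}$ of laws on this set, and $P$ is the true model. One *call* returns an independent sample from a chosen $P_i$.

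### 2.1 Policies and Planning

A *state* $(S,b)$ consists of the unplayed items and the remaining capacity. It is *terminal* if $S=\emptyset$ or $b<\theta$. Playing $i\in S$ earns $R_i\mathbf 1\{C_i\le b\}$ and leads to $(S-i,b-C_i)$, so an overflow ends the run. A *policy* $\Pi$ is a measurable rule that either stops or plays an item in each non-terminal state. Runs start at $(I,B)$.

For functions $a=(a_i(b))_{i\in I}$, let $a[\Pi]$ be the expectation under $P$ of the sum of $a_i(b)$ over the plays of a run, where $b$ is the capacity left when $i$ is played. Put
$$g^Q_i(b)=E_{Q_i}[R\,\mathbf 1\{C\le b\}],\qquad g=g^P.$$
The value of $\Pi$ is $V_\Pi=g[\Pi]$. We write $\Pi^*$ for an optimal policy and $v^*$ for its value, and call $\Pi$ *$\epsilon$-optimal* if $V_\Pi\ge v^*-\epsilon$.

Let $x_i(\Pi)$ be the probability that $\Pi$ plays $i$. We are given $r$, an integer $1\le d\le K$ and a number $0<v\le dr$ such that
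$$v^*\le v\qquad\text{and}\qquad\sum_i x_i(\Pi)\le d\ \text{ for every }\Pi. \tag{1}$$
Throughout, $M=\max\{r,v\}$, $0<\epsilon\le v$ and $0<\delta\le1/8$. Pike-Burke and Grünewälder (2017) assume that $\theta>0$ and that the total reward is at most $\Psi(B)$. Their setting satisfies (1) with $r=v=\Psi(B)$ and $d=\min\{K,\lfloor B/\theta\rfloor\}$.

A *bonus* is a family $a$ of bounded, non-negative, non-decreasing functions of $b$. Given a model $Q$ and a bonus $a$, let $U=0$ on terminal states, and elsewhere let
$$U(S,b)=\max_{i\in S}\left\{g_i^Q(b)+a_i(b)+E_{Q_i}U(S-i,b-C)\right\}. \tag{2}$$
Write $\mathrm{OPT}_Q(a)=U(I,B)$. The *greedy* policy plays the first maximizer in (2), with $a=0$ unless stated otherwise. It is defined in every state, including those that $Q$ never reaches. Induction on $|S|$ shows that $U$ is non-negative and non-decreasing in both $S$ and $b$, and that $\mathrm{OPT}_P(a)=\max_\Pi(V_\Pi+a[\Pi])$.

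## 3 HIGH CONFIDENCE BOUNDS

Let $\mathcal F$ consist of the functions $(R/r)\mathbf 1\{C\le b\}$, $b\in\mathbb R$, and all non-decreasing functions of $C$ with values in $[0,1]$. For laws $\mu,\nu$ and $\eta\in(0,1/8]$, define
$$D_\eta(\mu,\nu)=\sup_{f\in\mathcal F}\big\{|\mu f-\nu f|-\eta(\mu f+\nu f)\big\}\in[0,1],$$
where $\mu f$ is the mean of $f$ under $\mu$. This is the additive error that remains after a relative error is forgiven. It has an exponential tail with a constant prefactor, uniformly over sample sizes.

**Lemma 1** *Let $\hat\mu_m$ be the empirical law of the first $m$ terms of an i.i.d. sequence with law $\mu$. For all $n\ge1$ and $t\ge0$,*
$$\Pr\Big(\sup_{m\ge n}D_\eta(\mu,\hat\mu_m)>t\Big)\le8e^{-\eta nt/2}.$$

The next result converts errors in the items into errors in the value. It is where the freedom to discard an item is used.

**Proposition 2** *For any two models $P$ and $Q$, define the bonus*
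$$\beta_i(b)=\inf_{0<\eta\le1/8}\big\{\eta\,g^P_i(b)+M D_\eta(P_i,Q_i)\big\}.$$

*(i) For every bonus $a$, $\ \min\{\mathrm{OPT}_Q(a),4M\}\le\mathrm{OPT}_P(2a+14\beta)$.*

*(ii) If $v^*\le v$ and $\hat\Pi$ is greedy for $Q$, then*
$$\mathrm{OPT}_Q(0)\ge v^*-4\beta[\Pi^*]\qquad\text{and}\qquad v^*-V_{\hat\Pi}\le8\beta[\hat\Pi]+4\beta[\Pi^*].$$

## 4 ALGORITHMS

### 4.1 Greedy Planning After a Warm Start

Our first algorithm begins with enough samples to make a typical item accurate. It then runs greedy policies, which directs further samples to the items that these policies rely on. At least half of the policies turn out to be good, and a final stage selects one. Set
$$\ell=\log\frac6\delta,\qquad\Lambda=d+\ell,\qquad n=\left\lceil\frac{2^{17}vM\Lambda}{\epsilon^2}\right\rceil,\qquad J=\left\lceil\frac Kd\right\rceil,\qquad T=Jn.$$

**Algorithm 1:** `WarmGreedy`

1. Draw $n$ samples of every item.
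2. For $t=1,\dots,T$, let $\Pi_t$ be greedy for the empirical model of all samples so far. Run $\Pi_t$ once, making a new call for each item played, and keep these samples. If this step would exceed $5Kn$ calls in total, halt and return any policy.
3. Choose $\lceil2\ell\rceil$ candidates independently and uniformly from $\Pi_1,\dots,\Pi_T$.
4. Draw $n$ fresh scenarios, each consisting of one sample of every item. Run every candidate on these scenarios and return one with the largest average reward.

### 4.2 Optimistic Allocation

On easier instances, many items need far fewer samples. Think of $\alpha\in[0,\infty)^K$ as allotting $\alpha_i^{-2}$ samples to item $i$, and define the corresponding bonus and optimistic value by
$$w_i^{Q,\alpha}(b)=\alpha_i\sqrt{Mg_i^Q(b)}+M\alpha_i^2,\qquad\Phi_Q(\alpha)=\mathrm{OPT}_Q(w^{Q,\alpha}).$$
The function $\Phi_Q$ is non-decreasing, continuous at $0$, and convex, being a supremum of convex functions. Our second algorithm repeatedly looks for the cheapest allocation under which optimism adds little.

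Let $\epsilon_k=2^{-k}v$ and $k^*=\lceil\log_2(v/\epsilon)\rceil$. Let every coordinate of $\alpha^{(0)}$ be the largest power of two not exceeding $2^{-13}\sqrt{v/(dM)}$.

**Algorithm 2:** `OptAllocate`

For $k=0,\dots,k^*$:

1. With $z_i=(\alpha_i^{(k)})^{-2}$, draw $\lceil4z_i\log(8K(k^*+1)\log_2(2z_i)/\delta)\rceil$ fresh samples of each item $i$. Let $Q$ be their empirical model.
2. If $k=k^*$, return the greedy policy for $Q$.
3. Find $\alpha\in\{1,\frac12,\frac14,\dots\}^K$ minimizing $\sum_i\alpha_i^{-2}$ subject to $\Phi_Q(\alpha)\le\Phi_Q(0)+2\epsilon_k$. Set $\alpha^{(k+1)}=2^{-18}\alpha$.

The minimum exists because small $\alpha$ are feasible and the objective takes positive integer values.

## 5 $\epsilon$-SUFFICIENT ALLOCATIONS

Call $\alpha\in(0,\infty)^K$ *$\epsilon$-sufficient* if $\Phi_P(\alpha)\le v^*+\epsilon$, so that its bonuses lift no policy more than $\epsilon$ above the optimum. We measure the difficulty of an instance by
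$$H(\epsilon)=\inf\Big\{\sum_i\alpha_i^{-2}:\alpha\text{ is $\epsilon$-sufficient}\Big\}.$$
Let $\Delta_i$ be the infimum of $v^*-V_\Pi$ over policies that earn positive expected reward from item $i$, with $\Delta_i=\infty$ if there are none.

**Lemma 3** *$H(\epsilon)$ is at most each of*
$$\frac{4KdvM}{\epsilon^2},\qquad\frac{8vM}{\epsilon^2}\sum_i\frac{B}{E\min\{C_i,B\}},\qquad\frac{2KdM}{\epsilon}+\sum_i\frac{4dvM}{(\epsilon+\Delta_i)^2}.$$

The second bound says that large items are cheap to learn. In the third, only items that contribute to near-optimal policies are charged at rate $\epsilon^{-2}$. Each is charged once, however many such policies there are.

## 6 ANALYSIS

We now state the main results. All proofs are in the supplementary material.

**Theorem 4** *On every instance satisfying (1), `WarmGreedy` returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its number of calls is at most*
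$$7Kn=O\left(\frac{K\,(d+\log(1/\delta))\,vM}{\epsilon^2}\right).$$

This is optimal in all parameters simultaneously.

**Theorem 5** *There is a universal $c>0$ with the following property. Fix $K,d,r,v$ as in Section 2 and $\epsilon\le v/(2\cdot10^4)$. Suppose an algorithm makes at most $N$ calls and, on every instance satisfying (1), returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Then*
$$N\ge c\,\frac{K\,(d+\log(1/\delta))\,vM}{\epsilon^2}.$$
*If $K\ge4d$ and the algorithm draws the same fixed number of samples of every item, then also $N\ge cKd\log(K/d)\,vM/\epsilon^2$.*

When $r=v$, the hard instances have deterministic rewards and two possible sizes, and capacity $b$ yields total reward at most $vb/B$. They therefore lie in the setting for which `OpStoK` was designed.

**Corollary 6** *In the setting of Pike-Burke and Grünewälder (2017), for any number $s\ge2$ of sizes and $\epsilon\le\Psi(B)/(2\cdot10^4)$, the minimax number of calls is*
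$$\Theta\left(\frac{K\,\big(\min\{K,\lfloor B/\theta\rfloor\}+\log(1/\delta)\big)\,\Psi(B)^2}{\epsilon^2}\right).$$

The second algorithm attains $H(\epsilon)$ without knowing it, up to logarithms and a start-up cost.

**Theorem 7** *On every instance satisfying (1), with probability at least $1-\delta$, `OptAllocate` returns an $\epsilon$-optimal policy and its number of calls is*
$$O\left(\Big(H(\epsilon)\log\frac{2v}\epsilon+\frac{KdM}v\Big)\log\frac{K\log(4M/\epsilon)}\delta\right).$$

To obtain the smaller of the bounds in Theorems 4 and 7, run both algorithms with confidence parameter $\delta/2$, alternate their calls, and return the first answer.

## 7 CONCLUSION

The minimax sample complexity of the stochastic knapsack problem is linear in the number of items and in the depth, and it does not depend on the number of possible sizes. Greedy planning after a warm start attains it. We have not optimized constants, and we do not claim that $H(\epsilon)$ is optimal on every instance. Finding the exact instance-wise complexity is a natural next question.

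## Supplementary Material

## A Proofs of Theoretical Results

### A.1 Confidence Bounds

**Proof of Lemma 1.** The expression defining $D_\eta$ is convex in $f$, and monotone functions are mixtures of indicators of half-lines. By taking one-sided limits, the supremum can be restricted to rational thresholds, so it is measurable.

Let $X_j=(R_j,C_j)$, $j\le n$, be the samples and $X_j'$ independent copies. Let $\sigma_j$ be independent uniform signs. We have $nD_\eta(\mu,\hat\mu_n)=\max\{Z_+,Z_-\}$, where
$$Z_\pm=n\sup_f\{\pm(\hat\mu_nf-\mu f)-\eta(\hat\mu_nf+\mu f)\}.$$
Apply Jensen's inequality and exchange $X_j$ with $X'_j$ at random. This gives
$$Ee^{\eta Z_\pm/2}\le E\exp\Big(\frac\eta2\sup_f\sum_j\big[(\sigma_j-\eta)f(X_j)+(-\sigma_j-\eta)f(X_j')\big]\Big)\le Ee^{\eta Y},$$
where $Y=\sup_f\sum_j(\sigma_j-\eta)f(X_j)$. The last step splits the supremum and uses Cauchy–Schwarz.

Condition on the samples and consider the two families in $\mathcal F$ separately. For the first, order the samples by increasing size. Each sum is then one of the partial sums $S_k=\sum_{j\le k}(\sigma_j-\eta)y_j$, $0\le k\le n$, with $y_j=R_j/r$. For the second, order them by decreasing size. Summation by parts makes each sum a convex combination of such partial sums, with $y_j=1$.

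For $y\in[0,1]$ we have $Ee^{2\eta(\sigma_j-\eta)y}\le e^{2\eta^2(y^2-y)}\le1$, so in both cases $e^{2\eta S_k}$ is a supermartingale. The maximal inequality gives $\Pr(\max_kS_k\ge u)\le e^{-2\eta u}$, and integration gives $Ee^{\eta\max_kS_k}\le2$. Summing over the two families and the two signs,
$$E\exp\big(\eta nD_\eta(\mu,\hat\mu_n)/2\big)\le8.$$

An integrable convex functional of $\hat\mu_m$ is a reverse submartingale for the exchangeable filtration (Manole and Ramdas, 2023, Theorem 4). This is because $\hat\mu_{m+1}$ is the average of its leave-one-out versions. The functional $\nu\mapsto\exp(\eta nD_\eta(\mu,\nu)/2)$ is bounded and convex, so Doob's maximal inequality over $m\ge n$ completes the proof. □

**Proof of Proposition 2.** Let $U$ solve (2) for $Q$ and $a$, and put $\hat u=U(I,B)$. Fix a non-terminal state $(S,b)$, an item $i\in S$ and $\eta\in(0,1/8]$. The function
$$h(c)=U(S-i,b)-U(S-i,b-c)$$
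is non-decreasing with values in $[0,\hat u]$. Abbreviate $g=g_i^P(b)$, $\hat g=g_i^Q(b)$, $t=D_\eta(P_i,Q_i)$ and $\kappa=(1-\eta)/(1+\eta)$. The definition of $D_\eta$ gives
$$\kappa g\le\hat g+rt,\quad\kappa\hat g\le g+rt,\quad\kappa P_ih\le Q_ih+\hat ut,\quad\kappa Q_ih\le P_ih+\hat ut. \tag{3}$$
Also $\kappa^{-2}\le1+6\eta\le2$ and $\kappa^2\ge1-4\eta$.

Suppose that $i$ is the greedy choice. Then
$$A:=U(S,b)-U(S-i,b)=\hat g+a_i(b)-Q_ih.$$
Since $U$ is monotone in $S$, we have $A\ge0$. Hence, by (3),
$$\begin{aligned}A\le A/\kappa&\le\kappa^{-2}(g+rt)+2a_i(b)-P_ih+2\hat ut\\&\le g+2a_i(b)-P_ih+(6+2\hat u/M)(\eta g+Mt).\end{aligned}$$
Take the infimum over $\eta$ and use $U(S-i,b)-P_ih=E_{P_i}U(S-i,b-C)$ to get
$$U(S,b)-E_{P_i}U(S-i,b-C)\le g+2a_i(b)+(6+2\hat u/M)\beta_i(b).$$
Sum this along a run under $P$ of the greedy policy $\hat\Pi$ for $(Q,a)$. The left side telescopes in expectation, so for $u=\hat u$,
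$$u\le V_{\hat\Pi}+2a[\hat\Pi]+(6+2u/M)\beta[\hat\Pi]. \tag{4}$$
Both sides are affine in $u$ and the inequality also holds at $u=0$. It therefore holds on $[0,\hat u]$. Taking $u=\min\{\hat u,4M\}$ proves (i).

For (ii), let $a=0$ and $u=\min\{\hat u,v^*\}\le M$. By (4), $u\le V_{\hat\Pi}+8\beta[\hat\Pi]$. Both claims follow if $u\ge v^*-4\beta[\Pi^*]$. This is clear when $\hat u\ge v^*$, so suppose $\hat u<v^*$. For every $i\in S$, monotonicity, (2) and (3) give
$$\begin{aligned}U(S,b)-U(S-i,b)&\ge\max\{0,\hat g-Q_ih\}\ge\kappa(\hat g-Q_ih)\\&\ge\kappa^2g-P_ih-(r+\hat u)t\ge g-P_ih-4(\eta g+Mt).\end{aligned}$$
Optimizing over $\eta$ and summing along a run of $\Pi^*$ under $P$ yields $\hat u\ge v^*-4\beta[\Pi^*]$. □

### A.2 Results for `WarmGreedy`

The total reward of a run may be much larger than $M$. For the selection stage we therefore need the following lemma, which uses the classical moment argument for increasing processes.

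**Lemma 8** *The average reward of $n$ independent runs of a policy $\Pi$ is within $\epsilon/4$ of $V_\Pi$ with probability at least $1-2\exp(-n\epsilon^2/(256vM))$.*

*Proof:* Let $G_j$ be the reward of the $j$-th play, or zero if the run has ended. Let $W_j=\sum_{l\ge j}G_l$, and let $\mathcal G_j$ be generated by the first $j$ plays. No state has optimal value above $v^*$, so $E[W_j\mid\mathcal G_j]\le r+v\le2M$.

Telescoping gives $W_j^k\le k\sum_{l\ge j}G_lW_l^{k-1}$. Condition the $l$-th term on $\mathcal G_l$. By induction on $k$ we obtain $E[W_j^k\mid\mathcal G_j]\le k!(2M)^k$, and the same step then gives $EW_1^k\le k!(2M)^{k-1}v$. Hence, for $|z|\le1/(4M)$,
$$Ee^{zW_1}\le1+zV_\Pi+\sum_{k\ge2}|z|^k(2M)^{k-1}v\le\exp(zV_\Pi+4vMz^2).$$
Apply Chernoff's bound with $z=\pm\epsilon/(32vM)$. □

**Proof of Theorem 4.** The bound on the number of calls holds by construction. We analyze the algorithm without the halting rule in Step 2 and show along the way that this rule is unlikely to apply. Six events will be excluded, each of probability at most $e^{-\ell}=\delta/6$.

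*Errors of the items.* Draw in advance an infinite i.i.d. sequence for each item, which Steps 1 and 2 read in order. Let $\hat P_{i,m}$ be the empirical law of its first $m$ terms. Set $\eta=\epsilon/(48v)$, $\lambda=\eta n/2$ and
$$\xi_{ij}=\Big(\lambda\sup_{m\ge jn}D_\eta(P_i,\hat P_{i,m})-4\Big)_+,\qquad1\le j\le J.$$
Lemma 1 gives $\Pr(\xi_{ij}>u)\le8e^{-4j}e^{-u}$ for $u\ge0$, so $Ee^{\xi_{ij}/2}\le1+8e^{-4j}$. Since $\sum_j8e^{-4j}\le1$, Jensen's inequality gives
$$E\exp\Big(\frac1{2J}\sum_j\xi_{ij}\Big)\le1+\frac1J,\qquad Ee^{x\xi_{i1}/2}\le e^x\quad(0\le x\le1).$$
The items are independent, $K/J\le d$ and $\sum_ix_i(\Pi^*)\le d$. By Markov's inequality, outside two events,
$$\sum_{i,j}\xi_{ij}\le\Gamma:=2J\Lambda\qquad\text{and}\qquad\sum_ix_i(\Pi^*)\xi_{i1}\le2\Lambda. \tag{5}$$

*Errors met by the greedy policies.* Let $m_{it}\in[n,(J+1)n)$ be the number of samples of item $i$ before round $t$. Define
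$$\zeta_{it}=\big(\lambda D_\eta(P_i,\hat P_{i,m_{it}})-4\big)_+,\qquad Y_t=\sum_{i\text{ played in round }t}\zeta_{it},\qquad\mu_t=\sum_ix_i(\Pi_t)\zeta_{it}.$$
Then $\zeta_{it}\le\xi_{i1}$, and $\mu_t$ is the conditional mean of $Y_t$ given the observed past. Playing an item increases its count, so each pair $(i,m)$ contributes to $\sum_tY_t$ at most once. If $jn\le m<(j+1)n$, it contributes at most $\xi_{ij}$. Thus (5) implies $\sum_tY_t\le n\Gamma$.

The indicator $\chi_t=\mathbf 1\{\sum_i\zeta_{it}\le\Gamma\}$ is known before round $t$, and $\chi_tY_t/\Gamma\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{t'\le t}\chi_{t'}(\mu_{t'}/2-Y_{t'})/\Gamma\Big)$$
is a supermartingale. Outside a third event, its final value is at most $e^\ell$. Under (5) every $\chi_t$ equals one. As $\ell\le n$, we obtain
$$\sum_t\mu_t\le2n\Gamma+2\ell\Gamma\le8T\Lambda.$$
So at least half of the rounds have $\mu_t\le16\Lambda$.

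*These rounds give good policies.* For the empirical model of round $t$ and any policy $\Pi$, the bonus of Proposition 2 satisfies
$$\beta[\Pi]\le\eta v+\frac M\lambda\Big(4d+\sum_ix_i(\Pi)\zeta_{it}\Big).$$
The bracket is at most $6\Lambda$ for $\Pi^*$, by (5). It is at most $20\Lambda$ for $\Pi_t$ when $\mu_t\le16\Lambda$. For such rounds, Proposition 2(ii) gives
$$v^*-V_{\Pi_t}\le12\eta v+\frac{184M\Lambda}\lambda=\frac\epsilon4+\frac{17664\,vM\Lambda}{\epsilon n}\le\frac\epsilon2.$$

*The halting rule.* The number $L_t$ of calls in round $t$ lies in $[0,K]$ and has conditional mean at most $d$. The conditional mean of $e^{L_t/K}$ is therefore at most $e^{2d/K}$. Outside a fourth event, $\sum_tL_t\le2dT+K\ell\le5Kn$, where we used $dJ\le2K$.

*Selection.* Outside a fifth event, of probability at most $2^{-2\ell}\le e^{-\ell}$, some candidate is $\epsilon/2$-optimal. For each candidate, the scenarios of Step 4 give $n$ independent runs. By Lemma 8, all averages are accurate to $\epsilon/4$ outside a sixth event, of probability at most $2\lceil2\ell\rceil e^{-512\ell}\le e^{-\ell}$. The returned policy is then $\epsilon$-optimal. □

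### A.3 The Lower Bound

**Proof of Theorem 5.** We use change-of-measure arguments of the kind familiar from best arm identification. Let $m=\max\{1,\lfloor d/2\rfloor\}$ and $k=\lfloor K/m\rfloor$. Then $d/3\le m\le d$, $k\ge2$ and $mk\ge K/2$. Take $B=m$, any $\theta\in(0,1]$, and
$$p=\frac v{3mM},\qquad\gamma=\frac{10^4\epsilon}v\le\frac12.$$
Every item is either *ordinary* or *good*.

- If $v\ge r$, each reward is $v/d$. The size is $m+1$ with probability $q$ and $1$ otherwise. Ordinary items have $q=p$ and good items have $q=p(1-\gamma)$.
- If $v<r$, each size is $1$. The reward is $r$ with probability $q$ and $0$ otherwise. Ordinary items have $q=p$ and good items have $q=p(1+\gamma)$.

All these instances satisfy (1). Both values of $q$ lie in $[p/2,1/2]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that, in either direction, the divergence between the two types is at most $\iota=4p\gamma^2$. Note that $1/\iota$ is a universal constant times $mvM/\epsilon^2$.

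On these instances a policy plays a fixed list of at most $m$ items until an overflow occurs. Pad the returned list to length $m$, which cannot lower its value. We claim that if exactly $m$ items are good, then an $\epsilon$-optimal list contains at most $m/16$ ordinary items.

Suppose it contains $u>m/16$ of them. If $v<r$, its loss is $urp\gamma>v\gamma/48>\epsilon$. If $v\ge r$, let $u_j$ count the ordinary items in the first $j$ positions. Compared with a list of good items, the probability that these $j$ items all fit drops by at least $u_jp\gamma(1-p)^{j-1}\ge\frac23u_jp\gamma$. Since $\sum_ju_j\ge u^2/2$ and $p=1/(3m)$, the loss is at least
$$\frac vd\cdot\frac{\gamma u^2}{9m}>\frac{v\gamma}{6912}>\epsilon.$$
This proves the claim.

*The term in $d$.* Form $m$ disjoint groups of $k$ items. Independently in each group, make one uniformly chosen item good. All other items are ordinary. Say that a group is *solved* if the list meets it exactly in its good item.

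An $\epsilon$-optimal list solves at least $7m/8$ groups, and at most $m/16$ groups receive more than $\tau=16N/m$ calls. So some fixed group is solved using at most $\tau$ calls to its items with probability at least $\frac78\cdot\frac{13}{16}>0.7$.

Stop the algorithm if it tries to exceed $\tau$ calls in this group. Let $\Pr_j$ be the law of the experiment when item $j$ is the group's good item, and $\Pr_0$ the law when the group has none. The other groups remain random. Let $A_j$ be the event that the algorithm is not stopped and its list meets the group exactly in $j$. These events are disjoint, and the chain rule gives $\sum_j\mathrm{KL}(\Pr_0\|\Pr_j)\le\iota\tau$. By the inequalities of Pinsker and Jensen,
$$0.7\le\frac1k\sum_j\Pr\nolimits_j(A_j)\le\frac1k+\sqrt{\frac{\iota\tau}{2k}}.$$
Since $k\ge2$, we get $N\ge mk/(200\iota)=\Omega(KdvM/\epsilon^2)$.

*Equal sampling.* Suppose every item is sampled $n'$ times. In the same construction, some group is solved with probability at least $(7/8)^2>3/4$. The mutual information between its good item and the data is at most $n'\iota$. Fano's inequality gives $n'\iota\ge\frac34\log k-\log2$. If $K\ge4d$, then $k\ge\lfloor K/d\rfloor\ge4$, so $n'\iota\ge\frac14\log k$. Hence $Kn'=\Omega(Kd\log(K/d)vM/\epsilon^2)$.

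*The term in $\delta$.* Now form $k$ disjoint blocks of $m$ items. Under $\Pr_0$ all items are ordinary, and under $\Pr_j$ exactly the items of block $j$ are good. Let $F_j$ be the event that more than half of the list lies in block $j$. Then $\Pr_j(F_j)\ge1-\delta$.

The events $F_j$ are disjoint, so at least $k/2$ of them have $\Pr_0(F_j)\le1/2$. One of the corresponding blocks receives at most $2N/k$ calls in expectation under $\Pr_0$. For this block, the chain rule and data processing give
$$\frac{2N\iota}k\ge\mathrm{KL}(\Pr\nolimits_0\|\Pr\nolimits_j)\ge\frac12\log\frac1\delta-\log2\ge\frac16\log\frac1\delta.$$
Thus $N=\Omega(K\log(1/\delta)vM/\epsilon^2)$. Averaging this with the term in $d$ completes the proof. □

Corollary 6 follows by taking $r=v=\Psi(B)$ and $d=\min\{K,\lfloor B/\theta\rfloor\}$, and multiplying the sizes in the first family by $B/m\ge\theta$.

### A.4 Results for `OptAllocate`

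**Proof of Lemma 3.** For a policy $\Pi$, put $e_\Pi=\sum_ix_i(\Pi)\alpha_i^2$. By Cauchy–Schwarz,
$$w^{P,\alpha}[\Pi]\le\sqrt{Mve_\Pi}+Me_\Pi.$$
So $\alpha$ is $\epsilon$-sufficient if $e_\Pi\le\epsilon^2/(4vM)$ for every $\Pi$. The choice $\alpha_i^2=\epsilon^2/(4dvM)$ gives the first bound.

Whether item $i$ is played is independent of $C_i$, and all played items but the last one fit. Hence $\sum_ix_i(\Pi)E\min\{C_i,B\}\le2B$, as in Dean et al. (2008). The choice $\alpha_i^2=\epsilon^2E\min\{C_i,B\}/(8vMB)$ gives the second bound.

For the third, take $\alpha_i^{-2}=2dM/\epsilon+4dvM/(\epsilon+\Delta_i)^2$, so that $Me_\Pi\le\epsilon/2$. Let $\Delta=v^*-V_\Pi$. The square-root part of the bonus involves only items from which $\Pi$ earns positive expected reward, and these have $\alpha_i^2\le(\epsilon+\Delta)^2/(4dvM)$. By Cauchy–Schwarz this part is at most $(\epsilon+\Delta)/2$. Therefore $V_\Pi+w^{P,\alpha}[\Pi]\le v^*+\epsilon$. □

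Call two models *$\alpha$-close* if $D_\eta(P_i,Q_i)\le\alpha_i^2/\eta$ for all $i$ and all $\eta\in(0,1/8]$. This relation is symmetric.

**Lemma 9** *Let $P$ and $Q$ be any $\alpha$-close models, where $\alpha\in(0,\infty)^K$. Then $\beta\le8w^{P,\alpha}$. Moreover, for every $\alpha'\in[0,\infty)^K$,*
$$\Phi_Q(\alpha')\le\Phi_P(8\alpha'+128\alpha)$$
*whenever the right side is less than $4M$.*

*Proof:* Write $g=g_i^P(b)$. In the definition of $\beta_i(b)$, take $\eta=\min\{1/8,\alpha_i\sqrt{M/g}\}$. This gives $\beta_i(b)\le2\alpha_i\sqrt{Mg}+8M\alpha_i^2$, which proves the first claim.

By (3) with $\eta=1/8$, we have $g_i^Q(b)\le\frac97(g+8M\alpha_i^2)$, and so $\sqrt{Mg_i^Q(b)}\le2\sqrt{Mg}+4M\alpha_i$. Together with $4\alpha_i\alpha_i'\le2\alpha_i^2+2(\alpha_i')^2$, this yields $w^{Q,\alpha'}\le3w^{P,\alpha'}+2w^{P,\alpha}$. The bonus is superadditive in $\alpha$, so
$$2w^{Q,\alpha'}+14\beta\le6w^{P,\alpha'}+116w^{P,\alpha}\le w^{P,\,8\alpha'+128\alpha}.$$
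Now apply Proposition 2(i). □

**Proof of Theorem 7.** *Closeness.* Condition on the past at the start of phase $k$, and fix an item $i$. There are at most $\log_2(2z_i)$ powers of two $\eta'$ in $[1/z_i,1/8]$. By Lemma 1, all of them satisfy $D_{\eta'}(P_i,Q_i)\le1/(2z_i\eta')$, except with probability $\delta/(K(k^*+1))$.

Since $D_\eta$ is non-increasing in $\eta$, rounding $\eta$ down to a power of two gives $D_\eta\le1/(z_i\eta)$ for $\eta\in[1/z_i,1/8]$. For smaller $\eta$ this follows from $D_\eta\le1$. So, with probability at least $1-\delta$, the empirical model of every phase $k$ is $\alpha^{(k)}$-close to $P$. Assume this from now on.

*An invariant.* We show by induction that
$$\Phi_P(2^{12}\alpha^{(k)})\le v^*+\epsilon_k. \tag{6}$$
For $k=0$ this follows from the first choice in the proof of Lemma 3, with $\epsilon=v$. Suppose (6) holds for some $k<k^*$, and let $\alpha$ be the vector found in that phase. In each use of Lemma 9 below, the right side is at most $3v<4M$. First,
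$$\Phi_Q(0)\le\Phi_Q(256\alpha^{(k)})\le\Phi_P(2176\alpha^{(k)})\le v^*+\epsilon_k.$$
Hence $\Phi_Q(\alpha)\le v^*+3\epsilon_k$. Lemma 9 with the models exchanged, followed by convexity, gives
$$\Phi_P(\alpha/16)\le\Phi_Q(\alpha/2+128\alpha^{(k)})\le\tfrac12\Phi_Q(\alpha)+\tfrac12\Phi_Q(256\alpha^{(k)})\le v^*+2\epsilon_k.$$
As $\Phi_P(0)=v^*$, convexity yields $\Phi_P(\alpha/64)\le v^*+\epsilon_k/2$. This is (6) for $k+1$.

*Correctness.* By (6), every policy satisfies $V_\Pi+2^{12}w^{P,\alpha^{(k)}}[\Pi]\le v^*+\epsilon_k$. Lemma 9 then gives $\beta[\Pi]\le2^{-9}(\epsilon_k+v^*-V_\Pi)$. Let $\Delta$ be the loss of the greedy policy of phase $k$. Proposition 2(ii) shows that
$$\Phi_Q(0)\ge v^*-\frac{\epsilon_k}{128}\qquad\text{and}\qquad\Delta\le\frac{\epsilon_k+\Delta}{64}+\frac{\epsilon_k}{128}. \tag{7}$$
Thus $\Delta\le\epsilon_k$, and the policy returned in phase $k^*$ is $\epsilon$-optimal.

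*Number of calls.* Let $\alpha^\circ$ be $\epsilon$-sufficient. Any item can be played first, so $M(\alpha_i^\circ)^2\le v^*+\epsilon\le2M$, and in particular $\alpha_i^\circ/16\le1$. For $k<k^*$ we have $\epsilon<\epsilon_k$. Lemma 9, convexity, (6) and (7) give
$$\Phi_Q(\alpha^\circ/16)\le\Phi_P(\alpha^\circ/2+128\alpha^{(k)})\le v^*+\epsilon_k\le\Phi_Q(0)+2\epsilon_k.$$
Rounding the coordinates of $\alpha^\circ/16$ down to powers of two therefore gives a feasible vector in Step 3. Taking the infimum over $\alpha^\circ$, we obtain
$$\sum_i(\alpha_i^{(k+1)})^{-2}\le2^{46}H(\epsilon).$$
In phase $0$, $\sum_iz_i=O(KdM/v)$. By Lemma 3, every $z_i$ in every phase is $O(K^2M^2/\epsilon^2)$. The logarithm in Step 1 is thus $O(\log(K\log(4M/\epsilon)/\delta))$. Summing over the phases proves the theorem. □
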